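# Two-Sided Spectral Bounds on Rates of Variable-Basis Approximation by Gaussian Units

Claude

*Autonomous unpublished manuscript*

Abstract—**Approximation of an individual function by $n$ Gaussian units with adjustable centers and frequencies is investigated. For every square-integrable function of $d$ variables, the best error is shown to be equivalent to the tail of the singular values of an explicit Hankel operator. The equivalence holds up to factors, in the error and in $n$, that depend only on $d$. It is a multivariable counterpart of the Adamyan–Arov–Krein theorem. For convex combinations of Gaussian radial units, a two-sided, function-specific form of the Maurey–Jones–Barron bound is derived. These bounds characterize the functions with geometric rates of approximation and determine the exponents of such rates up to constant factors.**

Index Terms—**Gabor dictionary, Gaussian mixtures, geometric rates, Hankel operators, model complexity, variable-basis approximation.**

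## I. Introduction

A variable-basis model approximates a function by a combination of $n$ units chosen freely from a dictionary $G$. By the theorem of Maurey [2], Jones [3], and Barron [4], every function in the closed convex hull of a bounded dictionary in a Hilbert space is approximable at the rate $n^{-1/2}$. This rate has been improved for many dictionaries [5], [6]. Such estimates describe the worst function of a class, and a given function may be far easier.

Lavretsky [7] found an angular condition under which the errors decrease geometrically. Kůrková and Sanguineti [1] proved a geometric bound, with a parameter specific to $f$, for every $f\in\operatorname{conv}G$. They estimated this parameter for orthonormal dictionaries and showed that the bound can fail in the closure of $\operatorname{conv}G$. The elements of $\operatorname{conv}G$ are themselves finite networks, so a basic question remains. For a dictionary of actual computational units, *which functions have geometric rates, and what determines their parameters?*

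One classical redundant dictionary admits a complete answer. By the Adamyan–Arov–Krein theorem [9], [10], errors of rational approximation on the circle, in a BMO norm, are the singular values of a Hankel operator. Its proofs rest on the structure of the Hardy space in one variable.

In this paper, we obtain such an answer for Gaussian units in any dimension. Let $\varphi(x)=\pi^{-d/4}e^{-|x|^2/2}$ and $\varphi_c(x)=\varphi(x-c)$. In $L^2(\mathbb R^d)$, consider the Gaussian radial units and the Gabor units [8] of fixed width,
$$G=\{\varphi_c \mid c\in\mathbb R^d\},\qquad \Gamma=\{e^{i\omega\cdot x}\varphi_c(x)\mid c,\omega\in\mathbb R^d\}.$$
For $f\in L^2(\mathbb R^d)$, let $s_1(f)\ge s_2(f)\ge\cdots$ be the singular values of the integral operator with kernel
$$H_f(x,y)=f\Big(\frac{x+y}{\sqrt2}\Big)\,\varphi\Big(\frac{x-y}{\sqrt2}\Big).\tag{1}$$
Our main result states that, for every $f$ and every $n$,
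$$B_d^{-1}\,\|f-\operatorname{span}_{A_dn}\Gamma\|\le\Big(\sum_{j>n}s_j(f)^2\Big)^{1/2}\le\|f-\operatorname{span}_n\Gamma\|,\tag{2}$$
where $A_d$ and $B_d$ depend only on $d$. Nothing is assumed about the smoothness of $f$, the size of the weights, or the separation of the units. For every $f\in\operatorname{cl}\operatorname{conv}G$, we also prove
$$\|f-\operatorname{conv}_{2^{d+5}n}G\|\le\frac{1-s_1(f)-\dots-s_n(f)}{\sqrt n}\le\|f-\operatorname{conv}_nG\|.\tag{3}$$
So both nonconvex approximation problems are governed, function by function, by one linear operator.

The closest earlier results are the following. The operators (1) are the Hankel forms on the Fock space. Their membership in Schatten classes was characterized by Janson, Peetre, and Rochberg [11] and by Wallstén [12]. This corresponds to polynomial rates and does not distinguish among faster ones. The lower bounds on the errors in (2) and (3) follow from a rank argument of a familiar kind, used for coherent states in [13] and for Gaussian mixtures in [14]. Upper bounds in terms of eigenvalues are known in kernel quadrature [15], [16], but they are one-sided for an individual function and start from a given representing measure. The new parts of (2) and (3) are the matching upper bounds. To our knowledge, the one in (2) is new even for $d=1$.

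An arbitrary $f$ comes with no useful representing measure, and we construct one from Skoda's division theorem [17]. The argument is modeled on two facts about ideals of finite codimension, the Briançon–Skoda theorem [18] and Lech's inequality [19]. It also applies to polynomial and rational ridge units.

Section II contains definitions and known results. In Section III, the two-sided bounds are proven. In Section IV, they are applied to parameters of geometric rates, and a factor exponential in $d$ is shown to be unavoidable in (2) and (3). Section V relates rates to the dimension of the mixing measure. Section VI discusses limitations and open questions.

## II. Hankel Operators and Holomorphic Dictionaries

For a subset $Y$ of a Hilbert space, $\operatorname{span}_nY$ and $\operatorname{conv}_nY$ denote the sets of linear and of convex combinations of at most $n$ elements of $Y$. We write $\|f-Y\|=\inf_{g\in Y}\|f-g\|$. Scalars are complex unless stated otherwise, inner products are linear in the first argument, and $z\cdot w=\sum_iz_iw_i$.

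For an element $\Phi$ of a Hilbert tensor product, $\tau_n(\Phi)$ denotes its distance from the tensors of rank at most $n$. If $s_j$ are the singular values of $\Phi$, then $\tau_n(\Phi)^2=\sum_{j>n}s_j^2$.

We use the following two theorems. The first is from [2]–[4], and the second is a special case of [17, Th. 1].

**Theorem 1 (Maurey–Jones–Barron):** If $Y$ consists of unit vectors and $f\in\operatorname{cl}\operatorname{conv}Y$, then $\|f-\operatorname{conv}_nY\|^2\le(1-\|f\|^2)/n$ for all $n\ge1$.

**Theorem 2 (Skoda):** Let $\Omega\subseteq\mathbb C^d$ be open and convex, $\chi$ plurisubharmonic on $\Omega$, and $\alpha>1$. Let $h,g_1,\dots,g_p$ be holomorphic on $\Omega$, with $p\ge d+1$, and put $|g|^2=\sum_i|g_i|^2$. If the right-hand side below is finite, then $h=\sum_ig_ih_i$ with holomorphic $h_i$ such that
$$\int_\Omega\frac{\sum_i|h_i|^2}{|g|^{2\alpha d}}\,e^{-\chi}dV\le\frac{\alpha}{\alpha-1}\int_\Omega\frac{|h|^2}{|g|^{2\alpha d+2}}\,e^{-\chi}dV .$$

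Let $K$ be a kernel on an open convex set $\Omega\subseteq\mathbb C^d$ with $K(z):=K(z,z)>0$. We call $K$ *admissible* if there are a measure $dm=\rho\,dV$, with $\rho$ positive and continuous, and numbers $1=c_1\le c_2\le\cdots$ such that:

- for each $j\ge1$, $K^j$ is the reproducing kernel of the space $X_j$ of all holomorphic functions with $\|h\|^2=c_j\int_\Omega|h(z)|^2K(z)^{-j}dm<\infty$;
- the function $\ln(K(z)/\rho(z))$ is plurisubharmonic.

There are three standard examples.

1. *Exponentials.* Take $K(z,w)=e^{az\cdot\bar w}$ on $\mathbb C^d$ with $a>0$. Then $\rho=(a/\pi)^d$ and $c_j=j^d$. The space $X_1$ is the Fock space, denoted by $F_a$, and $X_j=F_{ja}$.
2. *Polynomial ridge units.* Take $K(z,w)=(1+z\cdot\bar w)^D$ on $\mathbb C^d$ with $D$ a positive integer. Then $\rho$ is proportional to $(1+|z|^2)^{-d-1}$, and $c_j=\binom{jD+d}{d}/\binom{D+d}{d}\le j^d$.
3. *Rational ridge units.* Take $K(z,w)=(1-z\cdot\bar w)^{-D}$ on the unit ball with an integer $D\ge d+1$. Then $\rho$ is proportional to $(1-|z|^2)^{-d-1}$, and $c_j=\prod_{i=1}^d\frac{jD-i}{D-i}\le(ej)^d$.

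Let $e^j_z=K(\cdot,z)^j/K(z)^{j/2}$. These unit vectors have dense span in $X_j$. Comparing inner products shows that $e^{i+j}_z\mapsto e^i_z\otimes e^j_z$ extends to an isometry
$$J:X_{i+j}\to X_i\otimes X_j,\qquad\text{with}\quad J^*(p\otimes q)=pq.\tag{4}$$
The same holds for more than two factors. In the same way, one obtains isometries $J_a:F_1\to F_a\otimes F_{1-a}$ for $0<a<1$.

If $S$ is a positive operator on $X_j$, then summing $\|S^{1/2}p\|^2$ over an orthonormal basis gives
$$\operatorname{tr}S=c_j\int_\Omega\langle Se^j_z,e^j_z\rangle\,dm(z).\tag{5}$$

Gabor units reduce to the first example by the Bargmann transform [22]. For $w\in\mathbb C^d$, put
$$\psi_w(x)=\varphi(x)\exp\big(\sqrt2\,\bar w\cdot x-\bar w\cdot\bar w/2\big).$$
Up to nonzero factors, these are exactly the elements of $\Gamma$, and $\langle\psi_w,\psi_z\rangle=e^{z\cdot\bar w}$. So $\psi_{\sqrt a\,w}\mapsto e^{az\cdot\bar w}$ extends to a unitary map $U_a:L^2(\mathbb R^d)\to F_a$. In particular,
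$$(U_1\varphi_c)(z)=\exp\big(z\cdot c/\sqrt2-|c|^2/4\big).\tag{6}$$
The map $f\mapsto H_f$ is an isometry into $L^2(\mathbb R^{2d})$, and it sends $\psi_w$ to $\psi_{w/\sqrt2}\otimes\psi_{w/\sqrt2}$. Hence
$$(U_{1/2}\otimes U_{1/2})H_f=J_{1/2}U_1f.\tag{7}$$

Finally, for each $h\in L^2(\mathbb R^d)$, the function $c\mapsto\langle\varphi_c,h\rangle$ is continuous and vanishes at infinity. By weak-* compactness, every $f\in\operatorname{cl}\operatorname{conv}G$ therefore has the form
$$f=f_\mu:=\int\varphi_c\,d\mu(c),\qquad\mu\ge0,\quad\mu(\mathbb R^d)\le1.$$
Then $H_f=\int\varphi_{c/\sqrt2}\otimes\varphi_{c/\sqrt2}\,d\mu$ is a positive operator with trace $\mu(\mathbb R^d)$. We write
$$t_n(f)=1-\sum_{j\le n}s_j(f).$$
By the variational principle for sums of eigenvalues,
$$t_n(f)=1-\mu(\mathbb R^d)+\min_{\dim W\le n}\int\|\varphi_{c/\sqrt2}-W\|^2d\mu(c).\tag{8}$$
The minimum is attained at the span of $n$ leading eigenfunctions, which can be chosen real.

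## III. Two-Sided Bounds on Rates of Approximation

We start with a version of Theorem 1 in which only distances from a subspace matter. Its proof adapts the balanced rounding of Deville and Tillé [20] and Bansal [21].

**Lemma 1:** Let $g$ be a random element of a bounded subset $Y$ of a separable real Hilbert space, $V$ a subspace of dimension $r$, and $\Delta=\mathbb E\|g-V\|$. For every positive integer $M$,
$$\|\mathbb Eg-\operatorname{conv}_{M+2r+4}Y\|^2\le2\Delta^2/M.$$

*Proof:* Approximating $g$ in the mean, we may assume that it takes finitely many values $g_j$, with probabilities $a_j>0$. Let $P$ be the orthogonal projection on $V$, $b_j=g_j-Pg_j$, and $d_j=\|b_j\|$. Fix $\Delta'>\Delta$.

We construct a martingale $y=(y_j)$ starting at $(a_j)$. Call $j$ *free* if $y_j>0$ and $y_jd_j<\Delta'/M$. Suppose that there are $p>2r+4$ free indices.

The Gram matrix of the unit vectors $b_j/d_j$, for free $j$ with $d_j>0$, has trace at most $p$. So at most $p/2$ of its eigenvalues exceed $2$. Thus the inequality
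$$\Big\|\sum_ju_jb_j\Big\|^2\le2\sum_ju_j^2d_j^2\tag{9}$$
holds on a subspace of dimension at least $p/2>r+2$ of the vectors supported on the free indices. This subspace contains some $u\ne0$ with
$$\sum_ju_jPg_j=0,\qquad\sum_ju_j=0,\qquad\sum_ju_jd_j=0.$$
Move from $y$ along $u$ or $-u$ until an index ceases to be free. This happens in both directions, because $u$ has entries of both signs. Choose between the two directions at random so that the mean increment is zero.

After a bounded number of steps, at most $2r+4$ indices are free. As $\sum_jy_jd_j=\Delta$ throughout, at most $M$ other indices have $y_j>0$. Also $\sum_jy_j=1$ and
$$\sum_j(y_j-a_j)g_j=\sum_j(y_j-a_j)b_j.$$
Orthogonality of martingale increments and (9) give
$$\mathbb E\Big\|\sum_j(y_j-a_j)b_j\Big\|^2\le2\sum_jd_j^2\,\mathbb E(y_j-a_j)^2.$$
Only the initially free indices contribute to the last sum. For each of them, $0\le y_jd_j\le\Delta'/M$, so its term is at most $a_jd_j\Delta'/M$. Hence some outcome has squared error at most $2\Delta\Delta'/M$. Let $\Delta'\to\Delta$. □

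The next lemma shows that the distances of the units from a subspace can be raised to a power, at the cost of a constant factor in the dimension.

**Lemma 2:** Let $K$ be admissible and $T$ an operator on $X_1$ with $0\le T\le I$ and $\operatorname{tr}(I-T)\le n$. Put $\kappa(z)=\langle Te^1_z,e^1_z\rangle$. For every positive integer $k$, there is a subspace $V\subseteq X_k$ such that
$$\dim V\le2kc_kn,\qquad\|e^k_z-V\|^2\le2\kappa(z)^k\quad\text{for all }z\in\Omega.$$

*Proof:* Let $J:X_k\to X_1^{\otimes k}$ be the isometry from (4), and let $S=J^*T^{\otimes k}J$. Then $0\le S\le I$ and $\langle Se_z^k,e_z^k\rangle=\kappa(z)^k$. Applying (5) twice,
$$\operatorname{tr}(I-S)=c_k\int(1-\kappa^k)\,dm\le kc_k\int(1-\kappa)\,dm\le kc_kn.$$
Let $V$ be spanned by the eigenvectors of $I-S$ with eigenvalues above $1/2$. Then $\dim V\le2kc_kn$, and the projection on $V^\perp$ is at most $2S$. □

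We can now prove the general form of the main result.

**Theorem 3:** Let $K$ be admissible, $k=d+3$, and $G_K=\{e^k_z\mid z\in\Omega\}$. Let $J:X_k\to X_1\otimes X_{k-1}$ be the isometry (4). For every $f\in X_k$, every $n\ge1$, and every integer $N\ge11kc_kn$,
$$\frac{\|f-\operatorname{span}_NG_K\|}{4\sqrt{d+1}}\le\tau_n(Jf)\le\|f-\operatorname{span}_nG_K\|.$$

*Proof:* The second inequality holds because $J$ is an isometry that maps $\operatorname{span}_nG_K$ to tensors of rank at most $n$.

To prove the first, choose an orthogonal projection $P$ on $X_1$ of rank at most $n$ with $\|((I-P)\otimes I)Jf\|=\tau_n(Jf)$. Fix $\varepsilon\in(0,1)$ and set
$$T=I-(1-\varepsilon)P,\qquad\kappa(z)=\langle Te_z^1,e_z^1\rangle,\qquad\tau=\|(T^{1/2}\otimes I)Jf\|.$$
Then
$$\varepsilon\le\kappa\le1,\qquad\int(1-\kappa)\,dm\le n,\qquad\tau^2\le\tau_n(Jf)^2+\varepsilon\|f\|^2.$$

*Step 1: division.* We show that for every $h\in X_k$,
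$$|\langle h,f\rangle|^2\le(d+1)\,c_k\,\tau^2\,E(h),\qquad E(h):=\int|\langle h,e^k_z\rangle|^2\kappa(z)^{-k}dm.\tag{10}$$
Note that $E(h)<\infty$, as $\kappa\ge\varepsilon$.

Let $(p_i)$ be an orthonormal basis of $X_1$ and $g_i=T^{1/2}p_i$. If $X_1$ is finite-dimensional, extend the sequence $(g_i)$ by zeros. The reproducing property gives
$$\sum_i|g_i(z)|^2=K(z)\kappa(z).$$
The sum is positive and continuous, so by Dini's theorem the series converges uniformly on compact sets.

Exhaust $\Omega$ by relatively compact open convex sets $\Omega_l$. For each $l$, take a partial sum with at least $d+1$ terms that is at least $K\kappa/(1+1/l)$ on $\Omega_l$. Apply Theorem 2 on $\Omega_l$ to the corresponding functions $g_i$, with $\alpha=(d+1)/d$ and $\chi=\ln(K/\rho)$. As the partial sum is at most $K$, we obtain $h=\sum_ig_ih_{i,l}$ on $\Omega_l$, with
$$\int_{\Omega_l}\sum_i|h_{i,l}|^2K^{-(d+2)}dm\le(d+1)\Big(1+\frac1l\Big)^{d+2}\int_\Omega|h|^2K^{-(d+3)}\kappa^{-(d+2)}dm.$$
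The last integral is at most $E(h)$.

By the mean value inequality, $\sum_i|h_{i,l}|^2$ is locally bounded, uniformly for large $l$. Pass to a subsequence along which each $h_{i,l}$ converges locally uniformly to a holomorphic function $h_i$. For each $z$, the vectors $(h_{i,l}(z))_i$ then converge weakly in $\ell^2$. Since $(g_i(z))_i\in\ell^2$, we get $h=\sum_ig_ih_i$ pointwise. By Fatou's lemma,
$$\sum_i\|h_i\|^2_{X_{k-1}}\le(d+1)c_{k-1}E(h).$$
Thus $h=J^*(T^{1/2}\otimes I)\sum_ip_i\otimes h_i$ by (4), and so
$$\langle h,f\rangle=\Big\langle\sum_ip_i\otimes h_i,\ (T^{1/2}\otimes I)Jf\Big\rangle.$$
The Cauchy–Schwarz inequality and $c_{k-1}\le c_k$ give (10).

*Step 2: an integral representation.* By (10), the Hahn–Banach theorem, and the Riesz theorem, there is $w\in L^2(m)$ such that, in the weak sense,
$$f=\int_\Omega w(z)\,\kappa(z)^{-k/2}e^k_z\,dm(z),\qquad\|w\|\le\sqrt{(d+1)c_k}\;\tau.$$
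Let $Z=\{z\mid\kappa(z)<1-1/k\}$. By Markov's inequality, $m(Z)\le kn$. Let $f_Z$ be the part of the integral taken over $Z$; it converges in norm.

Outside $Z$ we have $\kappa^{-k}\le4$. So $|\langle h,f-f_Z\rangle|\le2\|w\|\,\|h\|/\sqrt{c_k}$ for all $h\in X_k$, which implies
$$\|f-f_Z\|\le2\sqrt{d+1}\,\tau.\tag{11}$$

*Step 3: selection of units.* Take $V$ from Lemma 2. Its real dimension $r$ is at most $4kc_kn$. The distance from $V$ cancels the weight $\kappa^{-k/2}$:
$$\Delta:=\int_Z|w|\,\kappa^{-k/2}\,\|e_z^k-V\|\,dm\le\sqrt2\int_Z|w|\,dm\le\sqrt{2kn}\,\|w\|.$$
If $f_Z\ne0$, normalize $|w|\kappa^{-k/2}dm$ to a probability measure on $Z$. This writes $f_Z$ as the mean of a bounded random scalar multiple $g$ of a unit, with $\mathbb E\|g-V\|=\Delta$.

Apply Lemma 1 with $M=\lceil kc_kn\rceil$. Since $M+2r+4\le9kc_kn+5\le N$,
$$\|f_Z-\operatorname{span}_NG_K\|\le\frac{2\|w\|}{\sqrt{c_k}}\le2\sqrt{d+1}\,\tau.$$
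Add (11) and let $\varepsilon\to0$. □

In the second example of Section II, $X_k$ is the space of symmetric tensors of order $(d+3)D$ over $\mathbb C^{d+1}$ with the Frobenius norm, and $Jf$ is a matrix flattening of $f$. So the singular values of one flattening determine the errors of best approximation by sums of symmetric rank-one tensors, up to factors independent of the order of the tensor.

To pass to the symmetric operator (1), we compare different splittings of the Fock space.

**Lemma 3:** For $0<a<1/2$, there is $C=C(a,d)$ such that for all $F\in F_1$ and all $n\ge1$,
$$\tau_{2^dn}(J_aF)\le C\,\tau_n(J_{1/2}F).$$

*Proof:* Let $b=1/2-a$, and first let $d=1$. The theta function
$$\vartheta(\zeta)=\sum_{l\in\mathbb Z}e^{-\pi l^2+2\pi il\zeta}$$
vanishes exactly on $(1+i)/2+\mathbb Z+i\mathbb Z$, and $|\vartheta(\zeta)|e^{-\pi(\operatorname{Im}\zeta)^2}$ has periods $1$ and $i$. With $\zeta=\sqrt{b/\pi}\,z$, define
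$$u_1(z)=e^{\pi\zeta^2/2}\vartheta(\zeta),\qquad u_2(z)=e^{\pi\zeta^2/2}\vartheta(\zeta+1/2).$$
The function $(|u_1|^2+|u_2|^2)e^{-b|z|^2}$ is continuous, positive, and doubly periodic, so it lies between two positive constants. In particular, multiplication by $u_i$ is bounded from $F_a$ to $F_{1/2}$ and from $F_{1/2}$ to $F_{1-a}$.

Apply Theorem 2 with $\chi=0$ and $\alpha=1/(2b)>1$. As $\alpha b=1/2$ and $(\alpha+1)b=1-a$, the map
$$(h_1,h_2)\mapsto u_1h_1+u_2h_2$$
sends $F_{1/2}\oplus F_{1/2}$ onto $F_{1-a}$. Hence it has a bounded linear right inverse.

Fock spaces in $d$ variables are tensor products of those in one variable. Taking tensor products, we get $2^d$ entire functions $v_j$ and bounded operators
$$M_j:F_a\to F_{1/2},\qquad R_j:F_{1-a}\to F_{1/2}$$
such that $M_jp=v_jp$ and $\sum_jv_jR_jq=q$. Thus $pq=\sum_j(M_jp)(R_jq)$. Taking adjoints and using (4),
$$J_aF=\sum_{j=1}^{2^d}(M_j^*\otimes R_j^*)\,J_{1/2}F.$$
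Replace $J_{1/2}F$ by its best approximation of rank at most $n$. The resulting sum has rank at most $2^dn$, and the claim follows with $C=\sum_j\|M_j\|\|R_j\|$. □

**Theorem 4:** Let $A_d=11\cdot2^d(d+3)^{d+1}$. There is $B_d$, depending only on $d$, such that for every $f\in L^2(\mathbb R^d)$ and every $n\ge1$,
$$B_d^{-1}\|f-\operatorname{span}_{A_dn}\Gamma\|\le\Big(\sum_{j>n}s_j(f)^2\Big)^{1/2}\le\|f-\operatorname{span}_n\Gamma\|.$$

*Proof:* The second inequality holds because $f\mapsto H_f$ is an isometry and $H_g$ has rank one for $g\in\Gamma$.

For the first, let $k=d+3$, $K(z,w)=e^{z\cdot\bar w/k}$, and $F=U_1f$. Then $X_k=F_1$ and $c_k=k^d$. Theorem 3, with $2^dn$ in place of $n$, and Lemma 3 give
$$\|f-\operatorname{span}_{A_dn}\Gamma\|\le4\sqrt{d+1}\;\tau_{2^dn}(J_{1/k}F)\le4C\sqrt{d+1}\;\tau_n(J_{1/2}F).$$
By (7), $\tau_n(J_{1/2}F)=\tau_n(H_f)$. □

For real $f$, one may take real parts. So the upper bound also holds for real combinations of the units $\cos(\omega\cdot x+b)\varphi_c(x)$.

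In the convex hull, a representing measure is available from the start, and the division step is not needed.

**Theorem 5:** For every $f\in\operatorname{cl}\operatorname{conv}G$ and every $n\ge1$,
$$\|f-\operatorname{conv}_{2^{d+5}n}G\|\le\frac{t_n(f)}{\sqrt n}\le\|f-\operatorname{conv}_nG\|.$$

*Proof:* Let $g\in\operatorname{conv}_nG$. The operator $H_g$ is positive, has trace $1$, and has rank at most $n$. If $P$ is the projection on its range, then
$$1=\operatorname{tr}(PH_f)+\operatorname{tr}(PH_{g-f})\le\sum_{j\le n}s_j(f)+\sqrt n\,\|f-g\|.$$
This proves the second inequality.

For the first, write $f=f_\mu$, let $W$ attain the minimum in (8), and put $\kappa(c)=\|\varphi_{c/\sqrt2}-W\|^2$. Apply Lemma 2 with $K(z,w)=e^{z\cdot\bar w/2}$, $k=2$, and $T$ the projection on $(U_{1/2}W)^\perp$. Transporting the result by $U_1^{-1}$, we get a subspace $V\subseteq L^2(\mathbb R^d)$ of real dimension $r\le2^{d+3}n$ with
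$$\|\varphi_c-V\|\le\sqrt2\,\kappa(c)\quad\text{for all }c\in\mathbb R^d.$$

Let $\nu_R$ be the uniform distribution on $[0,R]^d$, and let
$$\mu_R=\mu+(1-\mu(\mathbb R^d))\,\nu_R.$$
This is a probability measure, and $\|f_{\mu_R}-f\|\le\|\varphi\|_{L^1}R^{-d/2}$. As $\kappa\le1$, (8) gives $\int\kappa\,d\mu_R\le t_n(f)$.

Apply Lemma 1 to $\mu_R$ with $M=4n$. Here $\Delta\le\sqrt2\,t_n(f)$ and $M+2r+4\le2^{d+5}n$. So $f_{\mu_R}$ is within $t_n(f)/\sqrt n$ of $\operatorname{conv}_{2^{d+5}n}G$. Let $R\to\infty$. □

## IV. Parameters of Geometric Rates

For a nonincreasing sequence $a_n\ge0$, define its *geometric exponent* by
$$\gamma(a_n)=\liminf_{n\to\infty}\frac1n\ln\frac1{a_n}\in[0,\infty].$$
It is positive exactly when $a_n=O(q^n)$ for some $q<1$. Put $\gamma_f=\gamma(s_n(f))$. The next corollary compares $\gamma_f$ with the exponents of approximation. Its last part does not involve the dimension.

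**Corollary 1:**

i) For every $f\in L^2(\mathbb R^d)$,
$$\gamma_f/A_d\le\gamma(\|f-\operatorname{span}_n\Gamma\|)\le\gamma_f.$$

ii) If $f=f_\mu$ with $\mu$ a probability measure, then
$$2^{-d-5}\gamma_f\le\gamma(\|f-\operatorname{conv}_nG\|)\le\gamma_f.$$

iii) If, moreover, $\mu$ has compact support, then
$$\gamma_f/2\le\gamma(\|f-\operatorname{conv}_nG\|)\le\gamma_f.$$

*Proof:* The sequence $\tau_n(H_f)$ has exponent $\gamma_f$. Indeed, it dominates $s_{n+1}(f)$, and summing a geometric tail preserves the exponent. For a probability measure, the same is true of $t_n(f)=\sum_{j>n}s_j(f)$. So i) and ii) follow from Theorems 4 and 5 and the monotonicity of the errors.

For iii), let $\mu$ be supported in $\{|c|\le R\}$, and let $W$ be the real span of $n$ real leading eigenfunctions of $H_f$. Let $L$ map $F\in F_1$ to the Taylor polynomial of degree $D$ of $F(\sqrt2z)$. Monomials are orthogonal in $F_1$, so $\|L\|=2^{D/2}$.

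By (6), $e^{-|c|^2/8}LU_1\varphi_{c/\sqrt2}$ is the Taylor polynomial of degree $D$ of $U_1\varphi_c$. For $|c|\le R$, the remainder has squared norm at most
$$\eta_D^2:=\frac{(R^2/2)^{D+1}}{(D+1)!}.$$
Hence, by (8), the space $V=U_1^{-1}LU_1W$, of real dimension at most $n$, satisfies
$$\Delta:=\int\|\varphi_c-V\|\,d\mu\le2^{D/2}\sqrt{t_n(f)}+\eta_D.$$

By Carathéodory's theorem, some probability measure with at most $n+2$ atoms gives the same means as $\mu$ to $\|\varphi_c-V\|$ and to the real-orthogonal projection of $\varphi_c$ on $V$. Thus $\|f-\operatorname{conv}_{n+2}G\|\le2\Delta$. Choose $D=\lceil n/\sqrt{\ln n}\rceil$. Then $2^{D/2}=e^{o(n)}$, while $\eta_D$ decreases faster than every geometric sequence in $n$. □

We can now say exactly to which functions in the closed convex hull of $G$ the bound of [1, Th. 4] extends.

**Corollary 2:** For $f=f_\mu\in\operatorname{cl}\operatorname{conv}G$, the following are equivalent.

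i) There is $\delta>0$ such that $\|f-\operatorname{conv}_nG\|^2\le(1-\delta^2)^{n-1}(1-\|f\|^2)$ for all $n\ge1$, with $\delta<1$.

ii) $\mu(\mathbb R^d)=1$ and the eigenvalues of $H_f$ decrease geometrically.

iii) $\mu(\mathbb R^d)=1$ and $\|f-\operatorname{span}_n\Gamma\|$ decreases geometrically.

*Proof:* By Corollary 1, ii) and iii) are equivalent. If i) holds, then $t_n(f)$ decreases geometrically by Theorem 5. This implies ii), because $t_n(f)\ge1-\mu(\mathbb R^d)+s_{n+1}(f)$.

Assume ii). If $\|f\|=1$, all errors vanish by Theorem 1. Otherwise, Corollary 1 gives the inequality in i) for some $\delta>0$ and all $n\ge n_0$. Decrease $\delta$ so that $1/n\le(1-\delta^2)^{n-1}$ for $n<n_0$, and apply Theorem 1. □

So if a Gaussian mixture has a geometric rate when arbitrary complex weights and frequencies are allowed, it already has one with convex weights and no modulation.

The Adamyan–Arov–Krein theorem needs no additional units. The next proposition shows that additional units are necessary here for every $d\ge2$. Since $\tau_n(H_f)\le t_n(f)$ on $\operatorname{conv}G$, it applies to both Theorems 4 and 5. In particular, the factor $2^{d+5}$ is optimal up to a factor of order $d$.

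**Proposition 1:** Suppose that $A,B>0$ and
$$\|f-\operatorname{span}_{\lceil An\rceil}\Gamma\|\le B\,t_n(f)$$
for all $f\in\operatorname{conv}G$ and all $n$. Then $A\ge2^d/(d+1)$.

*Proof:* Fix $D$, and put $n=\binom{D+d}{d}$ and $N=\lceil An\rceil$. Let $\mu$ be a finitely supported probability measure and $f_r=\int\varphi_{rc}\,d\mu(c)$.

Take for $W$ in (8) the span of the derivatives of $\varphi$ of order at most $D$. Taylor's formula gives $t_n(f_r)=O(r^{2D+2})$ as $r\to0$. So there are linear combinations $S_r$ of $N$ exponentials with $\|U_1f_r-S_r\|=O(r^{2D+2})$. By (6), the Taylor polynomial of degree $2D+1$ of $S_r(\sqrt2z/r)$ converges to that of $\int e^{z\cdot c}d\mu(c)$.

The Taylor polynomials of degree $2D+1$ of combinations of $N$ exponentials lie in a closed algebraic cone of complex dimension at most $(d+1)N$. We have shown that this cone contains all nonnegative combinations of the Taylor polynomials of $e^{z\cdot c}$, $c\in\mathbb R^d$. These Taylor polynomials span the real polynomials of degree at most $2D+1$, so their nonnegative combinations contain an open set of real polynomials. Hence the cone is the whole space, and
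$$(d+1)N\ge\binom{2D+1+d}{d}.$$
Divide by $n$ and let $D\to\infty$. □

## V. Properties of Mixtures With Geometric Rates

In this section, we relate the spectral condition to the geometry of the mixing measure. For $j=1$, the next proposition says that every mixture along a compact analytic arc has a geometric rate. Conversely, a geometric rate forces the mixing measure to be carried by a set of Hausdorff dimension at most one.

**Proposition 2:** Let $f=f_\mu$, where $\mu$ is a probability measure on $\mathbb R^d$, and let $j\ge1$ be an integer.

i) Suppose that $\mu$ is carried by the image of $[-1,1]^j$ under a map that is real-analytic near this cube. Then there are $C,b>0$ such that for all $n$,
$$\|f-\operatorname{conv}_nG\|\le C\exp(-bn^{1/j}).$$

ii) Suppose that $\mu$ is not carried by any Borel set of Hausdorff dimension at most $j$. Then there is $C>0$ such that for all $n\ge2$,
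$$\|f-\operatorname{span}_n\Gamma\|\ge\exp\big(-Cn^{1/(j+1)}\ln n\big).$$

*Proof:* i) Let $t\mapsto c(t)$ be the map. The $L^2$-valued function $\varphi_{c(t)/\sqrt2}$ extends holomorphically to a complex neighborhood of the cube. Truncating its Chebyshev expansion at degree $D$ in each variable gives uniform error $O(q^D)$ for some $q<1$. By (8), $t_n(f)=O(q^{2D})$ for $n=(D+1)^j$. Apply Theorem 5.

ii) Below, $C$ denotes constants depending only on $\mu$ and $j$. The hypothesis implies $j<d$.

The points at which the lower local dimension of $\mu$ is at most $j$ form a set of Hausdorff dimension at most $j$ [23, Ch. 10]. So some nonzero restriction of $\mu$ to a compact set has finite $\alpha$-energy for some $\alpha\in(j,j+1)$. Almost all projections of this restriction on $(j+1)$-dimensional subspaces also have finite $\alpha$-energy [24, Ch. 9].

Rotations preserve the numbers $s_n(f)$. So we may assume that the image $\nu$ of this restriction under $c\mapsto(c_1,\dots,c_{j+1})/2$ satisfies
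$$\iint|x-y|^{-\alpha}\,d\nu(x)\,d\nu(y)<\infty.\tag{12}$$

Fix a cube $Q\subset\mathbb R^{j+1}$ containing the support of $\nu$. Let $p$ be a real polynomial in $j+1$ variables of degree at most $D$, where $D\ge2$, with $\max_Q|p|=1$. Let $r=D^{-L}$, where $L$ is a positive integer, and put
$$Z=\{x\in Q\mid|p(x)|\le r^D\}.$$
By the multivariable Remez inequality [25], $Z$ has volume at most $4(j+1)r\operatorname{vol}Q$.

Divide $Q$ into $r^{-j-1}$ equal cubes $Q_i$. At most $Cr^{-j}$ of them lie inside $Z$. Every other cube that meets $Z$ meets the proper algebraic set $\{p^2=r^{2D}\}$. By [26], the part of $Q$ within distance $r\operatorname{diam}Q$ of this set has volume at most $CD^{j+1}r$. So at most $CD^{j+1}r^{-j}$ cubes meet $Z$.

By (12), $\sum_i\nu(Q_i)^2\le Cr^\alpha$. The Cauchy–Schwarz inequality gives
$$\nu(Z)^2\le CD^{j+1}r^{\alpha-j}.$$
For a sufficiently large $L$, independent of $D$ and $p$, we get $\nu(Z)\le\nu(Q)/2$. Hence $\int p^2d\nu\ge D^{-CD}$.

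On the other hand, the coefficients of $p$ are at most $C^D$ in modulus, so $\|p\|_{F_1}\le D^{CD}$. By (6), the real function $h=U_1^{-1}p$ satisfies
$$\langle H_fh,h\rangle=\int p(c/2)^2e^{-|c|^2/4}d\mu(c)\ge D^{-CD}\|h\|^2.$$
By homogeneity, this holds on a space of dimension $N=\binom{D+j+1}{j+1}$. The minimax principle gives $s_N(f)\ge D^{-CD}$. Choose $D$ of order $n^{1/(j+1)}$ with $N>n$, and use $\|f-\operatorname{span}_n\Gamma\|\ge s_{n+1}(f)$. □

In particular, for $d\ge2$, no mixture whose mixing measure has a density admits a geometric rate, however smooth the density is.

## VI. Discussion

For Gabor units, and for convex combinations of Gaussian radial units, Theorems 4 and 5 reduce the model complexity of an individual function to a singular value problem. They cover all speeds of decrease and lose no logarithmic factor or power of the error. The characterization of geometric rates is one consequence.

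The frequencies cannot be removed from Theorem 4. For $d=1$, the function $f(x)=\varphi(x)\cos x$ has $\tau_2(H_f)=0$, but it lies in the closure of no set $\operatorname{span}_nG$. Indeed, the Bargmann transform of each element of $\operatorname{span}_nG$ is annihilated by $p(d/dz)$ for some nonzero polynomial $p$ of degree at most $n$ with only real roots. After normalizing $p$, this property passes to limits by Hurwitz's theorem. It fails for $U_1f$, which is a multiple of $\cos(z/\sqrt2)$. So signed combinations of unmodulated Gaussians need a different criterion for general targets.

Our results concern units of fixed width, and they estimate best errors without giving an efficient algorithm for finding the units. The best factor $A_d$ lies between $2^d/(d+1)$ and $d^{O(d)}$, and we do not know whether it is exponential in $d$. The proofs use the fact that the units are powers of other holomorphic units. Whether sigmoidal perceptrons admit a comparable spectral description remains open.
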